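# A short proof of corrected convergence rates for real-time functional regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aboubacar and Chaouch (2020) state convergence theorems for Robbins–Monro estimators of the regression and the conditional variance, given a stationary ergodic functional covariate. We show by examples that both theorems are false as printed. Their argument needs a lower bound on the conditional mean of the kernel weight. Adding this bound to moment, smoothness and small-ball assumptions, and expressing the step-size thresholds through it, we derive corrected versions of both theorems from one scalar inequality. The variance theorem then needs four moments instead of eight. Without the lower bound, we obtain the rates on events of probability arbitrarily close to one, for ergodic data with uniform polynomial small-ball expansions and steps of order $1/n$.

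**Keywords:** conditional variance; functional data; ergodic processes; Robbins–Monro algorithms; uniform smoothness.

**Mathematics Subject Classification:** 62G08; 62G20; 62L20.

## 1. Introduction

Kernel regression on a functional covariate has a well-developed asymptotic theory, presented by Ferraty and Vieu [2] and extended to ergodic observations by Laïb and Louani [3]. For data that arrive sequentially, one prefers estimators that can be updated without revisiting the sample.

Let $X_1,X_2,\dots$ have a common law $P_X$ on a separable semi-metric space $(\mathcal E,d)$. Consider the model

$$Y_n=r(X_n)+\sigma(X_n)\varepsilon_n,\qquad \mathbb E(\varepsilon_n\mid\mathcal G_{n-1})=0,\quad \mathbb E(\varepsilon_n^2\mid\mathcal G_{n-1})=1. \tag{1}$$

Here $\mathcal F_{n-1}$ is generated by the first $n-1$ pairs $(X_i,Y_i)$, and $\mathcal G_{n-1}$ by $\mathcal F_{n-1}$ and $X_n$.

Révész [5] adapted the Robbins–Monro method [4] to regression, and Stadtmüller and Tsybakov [6] applied it to the conditional variance for independent finite-dimensional data. Recursive regression on curves is studied in [7,8]. Aboubacar and Chaouch [1] treat both $r$ and $\sigma^2$ in model (1), under stationarity and ergodicity. Their two theorems are the subject of this note.

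These theorems cannot be proved as printed (Section 4). In [1, (30)], an *upper* bound on the conditional mean of the kernel weight is multiplied by a negative quantity, so a *lower* bound is needed. We add it as assumption (H4), and we also prove what survives without it (Theorem 3.3).

The proof in [1] expands $|u|^q$, estimates the moments of the increment, and then eliminates several fractional powers of the previous error. The variance requires a second, longer expansion. Other $L^q$ analyses of stochastic approximation also pass through lower-order moments [9,10]. We instead condition on the new covariate, which makes the step size a constant. The smoothness of the $L^q$ norm and two uses of convexity then give a recursion with no mixed terms. The same inequality serves for both estimators.

The smoothness inequality is known; see Rio [11] and Ricard and Xu [12]. It has been applied to random matrix products and linear stochastic approximation in [13,14]. To evaluate the regression estimator at a dependent random point, we use Christensen's comparison of uniformly distributed measures [15], see also [16]. Both tools are proved below.

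Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the counterexamples. The proofs are in Section 5, with two auxiliary lemmas in the Appendix.

## 2. The real-time estimators

Fix $x\in\mathcal E$, bandwidths $h_n\downarrow0$ and positive numbers $\rho_n,\gamma_n$. Write $\mathcal B(z,h)$ for the closed ball, and put

$$B_n=\mathcal B(x,h_n),\qquad F_z(h)=P_X(\mathcal B(z,h)),\qquad \Delta_n(z)=K\big(d(z,X_n)/h_n\big).$$

The estimators of [1] are

$$r_n(z)=(1-\theta_n)\,r_{n-1}(z)+\theta_nY_n,\qquad \theta_n=\frac{\rho_n\Delta_n(z)}{F_z(h_n)}, \tag{2}$$

$$\sigma_n^2(x)=(1-\tau_n)\,\sigma_{n-1}^2(x)+\tau_n\,[Y_n-r_{n-1}(X_n)]^2,\qquad \tau_n=\frac{\gamma_n\Delta_n(x)}{F_x(h_n)}. \tag{3}$$

The initial values are an arbitrary bounded measurable function $r_0$ and an arbitrary number $\sigma_0^2(x)$. We study

$$R_n=\sup_{z\in B_n}\mathbb E|r_n(z)-r(z)|^q,\qquad Q_n=\mathbb E[\sigma_n^2(x)-\sigma^2(x)]^2 .$$

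## 3. Assumptions and asymptotic results

Let $q\ge2$. Relations between random variables are understood almost surely.

- **(H0)** $\mathbb E(|\varepsilon_n|^q\mid\mathcal G_{n-1})\le\mu<\infty$ for all $n$.
- **(H1)** $K$ is measurable, bounded, nonnegative and zero outside $[0,1]$.
- **(H2)** There are a positive function $\phi$ and constants $c_1,c_2,h_*>0$ such that, for all $n$, $z\in B_1$ and $0<h\le h_*$,
$$F_z(h)\ge c_1\phi(h),\qquad \mathbb P(d(z,X_n)\le h\mid\mathcal F_{n-1})\le c_2\phi(h).$$
- **(H3)** For some $\alpha,\beta,c_3>0$ and all $z\in\mathcal B(x,2h_1)$,
$$|r(z)-r(x)|\le c_3\,d(z,x)^\alpha,\qquad |\sigma^2(z)-\sigma^2(x)|\le c_3\,d(z,x)^\beta .$$
- **(H4)** There is $C_*>0$ such that, for each $c<C_*$, all large $n$ and all $z\in B_n$,
$$\mathbb E(\Delta_n(z)\mid\mathcal F_{n-1})\ge c\,F_z(h_n).$$

*Comments on assumptions.* Conditions (H0)–(H3) are the parts of the corresponding conditions of [1] that we need, with two points made explicit. First, the small-ball bounds are deterministic and uniform in $n$; the proof in [1] uses them in this way. Second, (H3) is imposed up to radius $2h_1$, because an update at $z\in B_n$ uses observations up to distance $2h_n$ from $x$.

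Condition (H4) is the added hypothesis. In the notation of [1], put $M=K(1)-\int_0^1K'(u)\tau_0(u)\,du$ and suppose $M>0$. For independent data satisfying the conditions of [1], (H4) holds with $C_*=M$. For dependent data with uniform remainders, it holds whenever the conditional densities $f_{n,1}$ of [1] are bounded away from zero on $B_1$.

**Theorem 3.1.** *Assume (H0)–(H4). If*

$$\rho_n\to0,\qquad \rho_n/\phi(h_n)\to0,\qquad \textstyle\sum_n\rho_n=\infty, \tag{4}$$

*then $R_n\to0$. If, moreover,*

$$\phi(h)=\phi_0h^\nu\ \ (\nu>0),\qquad \rho_n=\frac{\rho_0}{n},\qquad \rho_0>\frac{\alpha}{C_*(2\alpha+\nu)}, \tag{5}$$

*and $h_n=h_0n^{-1/(2\alpha+\nu)}$, then $R_n=O(n^{-q\alpha/(2\alpha+\nu)})$.*

**Theorem 3.2.** *Assume (H0)–(H4) with $q=4$. If both $(\rho_n)$ and $(\gamma_n)$ satisfy (4), then $Q_n\to0$. If, moreover, (5) holds, $\gamma_n=\gamma_0/n$ and $h_n=h_0n^{-1/(2\beta+\nu)}$, then $Q_n=O(n^{-s})$ whenever*

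$$0<s\le\frac{\min\{4\alpha,2\beta\}}{2\beta+\nu}\qquad\text{and}\qquad s<2C_*\gamma_0. \tag{6}$$

**Corollary 3.2.1.** *Suppose $r$ is known and replaces $r_{n-1}$ in (3). Assume (H0)–(H4) with $q=4$, and take $\phi$, $\gamma_n$, $h_n$ as in the second part of Theorem 3.2. If $C_*\gamma_0>\beta/(2\beta+\nu)$, then $Q_n=O(n^{-2\beta/(2\beta+\nu)})$.*

To dispense with (H4), we use the ergodic setting of [1] with uniform remainders.

- **(H5)** The process $(X_n)$ is stationary and ergodic, $\phi(h)=\phi_0h^\nu$ with $\nu>0$, and $K$ is $C^1$ and not identically zero on $[0,1]$. There are $\mathcal F_{n-1}$-measurable variables $f_n(z)$ and a deterministic nondecreasing function $\omega$, with $\omega(0+)=0$, such that for all $n$, $z\in B_1$ and $0<h\le h_*$,
$$\big|\mathbb P(d(z,X_n)\le h\mid\mathcal F_{n-1})/\phi(h)-f_n(z)\big|\le\omega(h).$$

In this case $M=\nu\int_0^1K(u)u^{\nu-1}du>0$.

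**Theorem 3.3.** *Assume (H0)–(H3) and (H5).*

*(i) Each of the three rates above holds under its stated conditions on $q$, the steps and the bandwidths, with $C_*$ replaced by $M$, in the following restricted sense. For every $\delta>0$ there is an event $\Omega'$ with $\mathbb P(\Omega')\ge1-\delta$ such that the rate holds with $\mathbb E(\,\cdot\,\mathbf 1_{\Omega'})$ in place of $\mathbb E$.*

*(ii) If $\rho_n=\rho_0/n$ with any $\rho_0>0$, and $h_n=h_0n^{-1/(2\alpha+\nu)}$, then $R_n\to0$, with no restriction to an event.*

*Discussion of the results.* Theorem 3.1 is [1, Theorem 3.1] with (H4) added and with $C_*$ in place of the upper constant $C^*$ of [1].

Theorem 3.2 drops the conditions $\gamma_n/\phi^2(h_n)\to0$ and $\nu\le8\alpha/3$ of [1], as well as the eighth moments used in [1, (46)]. The calculation in [1, (47)] leads to the exponent $\min\{4\alpha-3\nu/2,\,2\beta\}/(2\beta+\nu)$, and the upper limit in (6) is at least as large. The exponent printed in [1, (18)] has $8\alpha-3\nu$ in place of $4\alpha-3\nu/2$. It is false even for independent data (Example 4).

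Theorems 3.1 and 3.2 use neither ergodicity nor stationarity beyond the common law of the $X_n$.

## 4. Counterexamples

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathcal E=\{0,1\}\times\mathbb T$, with $d$ equal to the arc distance plus $\mathbf 1\{j\ne j'\}$. Take $x=(0,0)$, $h_1\le1/8$ and $K(u)=2(1-u)$ on $[0,1]$.

Let $X_n=(J_n,U_n)$, where $J$ is stationary and ergodic and the $U_n$ are i.i.d. uniform. Let the $\varepsilon_n$ be i.i.d. symmetric signs, with the three sequences independent. The joint process is stationary and ergodic. For $z=(j,u)$ and $h<1/2$,

$$\mathbb P(d(z,X_n)\le h\mid\mathcal F_{n-1})=2h\,\mathbb P(J_n=j\mid\mathcal F_{n-1}).$$

Thus the small-ball conditions of [1] hold with $\phi(h)=2h$, $\nu=1$ and zero remainders. When $J\equiv0$, we discard the second circle.

Take $\sigma\equiv1$, $r_0\equiv1$, $\sigma_0^2(x)=2$ and, except in Example 4, $r\equiv0$. Assumptions (H0)–(H3) of [1] then hold. Put $p=\mathbb P(J_1=0)$. If $\rho_k,\gamma_k<p$ for all $k$, conditioning (2) and (3) on $J$ gives

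$$\mathbb E(r_n(x)\mid J)=\prod_{k\le n,\ J_k=0}\Big(1-\frac{\rho_k}{p}\Big),\qquad \mathbb E(\sigma_n^2(x)-1\mid J)\ge\prod_{k\le n,\ J_k=0}\Big(1-\frac{\gamma_k}{p}\Big). \tag{7}$$

**Example 1 (consistency fails without (H4)).** Let $J$ alternate between $0$ and $1$, with a uniform initial value. Take $h_n=n^{-1/3}/8$. Let $\rho_n=\gamma_n$ equal $1/(4n)$ for even $n$ and $1/(4n^2)$ for odd $n$. All step conditions in the consistency statements of [1] hold. On $\{J_1=0\}$, which has probability $1/2$, both products in (7) have positive limits. Hence neither $R_n$ nor $Q_n$ tends to zero.

**Example 2 (ergodicity gives no polynomial rate).** Let $J_n=0$ exactly at the epochs of a stationary renewal process whose gaps satisfy $\mathbb P(T\ge k)=k^{-1-\delta}$, $\delta>0$. Then

$$\mathbb P(J_1=\dots=J_n=1)=\sum_{k>n}\frac{\mathbb P(T\ge k)}{\mathbb ET}\asymp n^{-\delta}.$$

On this event neither estimator is updated at $x$. So $R_n$ and $Q_n$ are at least of order $n^{-\delta}$, whatever the steps. For small $\delta$ this contradicts [1, (15), (18), (19)]. It also shows that the restriction to $\Omega'$ in Theorem 3.3(i) cannot be removed.

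**Example 3 (the thresholds are needed).** Let $J\equiv0$, so that $C_*=1$, and take steps $\rho_0/n$ and $\gamma_0/n$ with $\rho_0,\gamma_0<1$. By (7), $R_n$ is at least of order $n^{-q\rho_0}$ and $Q_n$ at least of order $n^{-2\gamma_0}$. Thus the threshold of Theorem 3.1, and the condition $s<2C_*\gamma_0$, are sharp apart from equality.

**Example 4 (the printed variance exponent).** Let $J\equiv0$, $r(z)=d(x,z)$, $\alpha=1$, $\beta=3$, $\rho_n=\gamma_n=1/(2n)$ and $h_n=n^{-1/7}/8$. If $V$ has density $1-|v|$ on $[-1,1]$, then

$$\mathbb Er_n(z)=(1-\rho_n)\,\mathbb Er_{n-1}(z)+\rho_n\,\mathbb Er(z+h_nV).$$

Since $\mathbb P(r(z+h_nV)\le y)\le2y/h_n$, the last expectation is at least $h_n/4$. By induction, $\mathbb Er_n(z)\ge h_n/4$ for all $z$. So $r_{n-1}(z)$ has bias at least $h_n/8$ when $d(x,z)\le h_n/8$.

By independence, $v_n=\mathbb E\sigma_n^2(x)-1$ therefore satisfies $v_n\ge(1-\gamma_n)v_{n-1}+c\gamma_nh_n^2$ for some $c\in(0,1)$. A second induction gives $v_n\ge ch_n^2$. Hence $Q_n$ is at least of order $n^{-4/7}$. This matches (6), whereas [1, (18)] asserts $O(n^{-5/7})$.

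## 5. Proof of main results

Constants $C$, and the thresholds implicit in "for large $n$", are deterministic and do not depend on $z$.

**Lemma 5.1.** *Let $q\ge2$ and $0<\lambda<q$. There are $t_0\in(0,1)$ and $C$ such that, for all $u\in\mathbb R$, $t\in[0,t_0]$ and $W\in L^q$ with mean $b$,*

$$\mathbb E|(1-t)u+tW|^q\le(1-\lambda t)|u|^q+Ct\big(|b|^q+t^{q/2}\,\mathbb E|W-b|^q\big).$$

*Proof.* We first prove the smoothness inequality, by the usual second-derivative argument (cf. [17]). For $y\in\mathbb R$ and centred $\xi\in L^q$,

$$\|y+\xi\|_q^2\le y^2+(q-1)\|\xi\|_q^2. \tag{8}$$

This is clear if $y=0$. Otherwise $N(v)=\mathbb E|y+v\xi|^q$ is positive and $C^2$, with $N'(0)=0$. Since $2/q\le1$, Hölder's inequality gives

$$(N^{2/q})''\le\tfrac2qN^{2/q-1}N''=2(q-1)N^{2/q-1}\,\mathbb E\big(|y+v\xi|^{q-2}\xi^2\big)\le2(q-1)\|\xi\|_q^2 .$$

Integrating twice proves (8).

Choose $\eta\in(0,1)$ with $q-(q-1)\eta>\lambda$. Put $p=\eta t$ and $\bar u=(1-t)u/(1-p)$. The mean of $(1-t)u+tW$ is the convex combination $(1-p)\bar u+p\,b/\eta$. By (8) and convexity of the square,

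$$\|(1-t)u+tW\|_q^2\le(1-p)\bar u^2+pZ,\qquad Z=\frac{b^2}{\eta^2}+\frac{(q-1)t}{\eta}\|W-b\|_q^2 .$$

By convexity of $y\mapsto y^{q/2}$, the $q$th moment is at most $(1-p)|\bar u|^q+pZ^{q/2}$. The second term has the required form. The first is $|u|^q$ times

$$(1-t)^q(1-\eta t)^{1-q}=1-\big(q-(q-1)\eta\big)t+O(t^2),$$

which is at most $1-\lambda t$ for small $t$. ∎

We record what is needed about the steps. Let $(t_n,\kappa_n)$ be $(\theta_n,\rho_n)$ or $(\tau_n,\gamma_n)$, and let $c<C_*$. Then $t_n$ is $\mathcal G_{n-1}$-measurable. By (H1), (H2) and (H4), for large $n$ and $z\in B_n$,

$$0\le t_n\le C\kappa_n/\phi(h_n)\to0,\qquad \mathbb Et_n\le C\kappa_n,\qquad \mathbb E(t_n\mid\mathcal F_{n-1})\ge c\kappa_n. \tag{9}$$

Write $e_n(z)=r_n(z)-r(z)$. For each fixed $k$, the step $\theta_k$ is bounded on $B_1$ by (H2). So, for some constants $C_n$,

$$\sup_{z\in B_1}|e_n(z)|\le H_n:=C_n\Big(1+\sum_{k\le n}|Y_k|\,\mathbf 1\{d(x,X_k)\le2h_1\}\Big).$$

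By (H0) and (H3), $H_n\in L^q$. Hence $R_n$ is finite, and so is $Q_n$ when $q=4$.

**Proof of Theorem 3.1.** For $z\in B_n$ we have $e_n=(1-\theta_n)e_{n-1}+\theta_nW$, with $W=Y_n-r(z)$. If $\theta_n>0$, then $d(x,X_n)\le2h_n$. In that case, given $\mathcal G_{n-1}$, the variable $W$ has mean $r(X_n)-r(z)=O(h_n^\alpha)$ and a bounded $q$th central moment.

Apply Lemma 5.1 to the conditional law. For large $n$,

$$\mathbb E(|e_n|^q\mid\mathcal G_{n-1})\le(1-\lambda\theta_n)|e_{n-1}|^q+C\theta_na_n,\qquad a_n=h_n^{q\alpha}+\Big(\frac{\rho_n}{\phi(h_n)}\Big)^{q/2}. \tag{10}$$

Now $e_{n-1}$ is $\mathcal F_{n-1}$-measurable and $B_n\subset B_{n-1}$. Taking expectations with (9) gives

$$R_n\le(1-\lambda c\rho_n)R_{n-1}+C\rho_na_n. \tag{11}$$

Since $a_n\to0$, Lemma A.1 yields $R_n\to0$.

For the stated bandwidth, $a_n=O(n^{-q\alpha/(2\alpha+\nu)})$. By (5), we can choose $\lambda<q$ and $c<C_*$ with $\lambda c\rho_0>q\alpha/(2\alpha+\nu)$. Lemma A.1 then gives the rate. ∎

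**Remark 1.** It matters that $X_n$ is fixed before (8) is applied. For the unconditional law, the noise term $\|\theta_n\varepsilon_n\|_q^2$ would be of order $\rho_n^2\phi(h_n)^{2/q-2}$. When $q>2$, this exceeds the required $\rho_n^2/\phi(h_n)$.

**Proof of Theorem 3.2.** Put $E_n=\sigma_n^2(x)-\sigma^2(x)$. On $\{\tau_n>0\}$, let $D_n=e_{n-1}(X_n)$, which is $\mathcal G_{n-1}$-measurable. Then

$$E_n=(1-\tau_n)E_{n-1}+\tau_nW,\qquad W=(\sigma(X_n)\varepsilon_n-D_n)^2-\sigma^2(x).$$

Given $\mathcal G_{n-1}$, the variable $W$ has mean $\sigma^2(X_n)-\sigma^2(x)+D_n^2$ and variance at most $C(1+D_n^4)$. Lemma 5.1 with exponent $2$ and $\lambda<2$ gives, for large $n$,

$$\mathbb E(E_n^2\mid\mathcal G_{n-1})\le(1-\lambda\tau_n)E_{n-1}^2+C\tau_n\Big(h_n^{2\beta}+\frac{\gamma_n}{\phi(h_n)}+D_n^4\Big). \tag{12}$$

The point $X_n$ need not be independent of $e_{n-1}$, an issue not addressed in [1, (46)]. Lemma A.2 shows that this costs only a constant. With $R_n$ taken at $q=4$,

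$$\mathbb E(\tau_nD_n^4)\le C\gamma_n\int_{B_n}\frac{\mathbb E|e_{n-1}(z)|^4}{F_x(h_n)}\,P_X(dz)\le C\gamma_nR_{n-1}. \tag{13}$$

Taking expectations in (12), we obtain

$$Q_n\le(1-\lambda c\gamma_n)Q_{n-1}+C\gamma_n\Big(h_n^{2\beta}+\frac{\gamma_n}{\phi(h_n)}+R_{n-1}\Big). \tag{14}$$

The last bracket tends to zero by Theorem 3.1, so $Q_n\to0$ by Lemma A.1.

For the rate, let $s$ satisfy (6). With the stated bandwidth, $a_n$, $h_n^{2\beta}$ and $\gamma_n/\phi(h_n)$ are all $O(n^{-s})$. Treating the cases $\beta\ge\alpha$ and $\beta<\alpha$ separately shows that $s\le4\alpha/(2\alpha+\nu)$, which is less than $4C_*\rho_0$ by (5). So (11) and Lemma A.1 give $R_n=O(n^{-s})$. Since $s<2C_*\gamma_0$, (14) and Lemma A.1 then give $Q_n=O(n^{-s})$. ∎

**Proof of Corollary 3.2.1.** Here $D_n=0$, so (14) holds without $R_{n-1}$. Apply Lemma A.1. ∎

**Proof of Theorem 3.3.** Inequalities (10), (12) and (13) do not use (H4). We show that (H4) holds on average, and absorb the shortfall into a weight.

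*Step 1: the mean step.* We have

$$\Delta_n(z)=K(1)\mathbf 1\{d(z,X_n)\le h_n\}-\int_0^1K'(u)\mathbf 1\{d(z,X_n)\le uh_n\}\,du .$$

So (H5) gives $\mathbb E(\Delta_n(z)\mid\mathcal F_{n-1})=\phi(h_n)(Mf_n(z)+o(1))$. With $n=1$ it also gives $F_z(h)=\phi(h)(f_1(z)+o(1))$ as $h\to0$. By (H2), $f_1\ge c_1$ and $0\le f_n\le c_2$ on $B_1$.

For $z\in B_n$ and $h=\sqrt{h_n}$, the ball $\mathcal B(x,h)$ lies between $\mathcal B(z,h-h_n)$ and $\mathcal B(z,h+h_n)$. Hence $f_k(z)=f_k(x)+o(1)$, uniformly in $k$ and in $z\in B_n$. All these remainders have deterministic bounds. So there is a deterministic sequence $\delta_n\to0$ such that, for large $n$,

$$\mathbb E(t_n\mid\mathcal F_{n-1})\ge\kappa_n\pi_n,\qquad \pi_n:=\big(Mf_n(x)/f_1(x)-\delta_n\big)_+ .$$

For fixed small $h$, Birkhoff's theorem and the strong law for bounded martingale differences give

$$\frac1n\sum_{k\le n}\mathbb P(d(x,X_k)\le h\mid\mathcal F_{k-1})\to F_x(h).$$

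Dividing by $\phi(h)$ and letting $h\to0$, we get $n^{-1}\sum_{k\le n}f_k(x)\to f_1(x)$. Therefore $n^{-1}\sum_{k\le n}\pi_k\to M$.

*Step 2: the shortfall.* Fix $c\in(0,M)$ and define, by Lindley's recursion [18],

$$S_0=0,\qquad S_n=\max\{0,\ S_{n-1}+(c-\pi_n)/n\}.$$

With $T_k=\sum_{j\le k}(c-\pi_j)$, the variable $S_n$ is the maximum of zero and the sums

$$\sum_{m<k\le n}\frac{c-\pi_k}{k}=\frac{T_n}{n}-\frac{T_m}{m+1}+\sum_{m<k<n}\frac{T_k}{k(k+1)},\qquad 0\le m<n.$$

Since $T_k/k\to c-M<0$, these sums are almost surely bounded above. Put $A_n=\{S_1,\dots,S_n\le L\}\in\mathcal F_{n-1}$ and $\Omega_L=\bigcap_nA_n$. Then $\mathbb P(\Omega_L)\to1$ as $L\to\infty$. Moment bounds on such an increasing family of events also appear in [19].

*Step 3: proof of (i).* Let $\kappa_n=\kappa_0/n$ and $w_n=\mathbf 1_{A_n}e^{-\lambda\kappa_0S_n}$. This weight is $\mathcal F_{n-1}$-measurable and satisfies

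$$w_n(1-\lambda\kappa_n\pi_n)\le e^{-\lambda c\kappa_n}w_{n-1},\qquad e^{-\lambda\kappa_0L}\mathbf 1_{A_n}\le w_n\le\mathbf 1_{A_n}.$$

Multiply (10) and (12) by their respective weights before taking expectations, and insert $\mathbf 1_{A_{n-1}}$ in (13). We obtain (11) and (14) for the weighted moments, with two changes. The contraction factor is $e^{-\lambda c\kappa_n}$, and $R_{n-1}$ in (14) becomes $\sup_{z\in B_{n-1}}\mathbb E(|e_{n-1}(z)|^4\mathbf 1_{A_{n-1}})$.

For any $\ell<\lambda c$, the new factor is eventually at most $1-\ell\kappa_n$. Choosing $c$ close to $M$, the preceding proofs therefore give the rates on $\Omega'=\Omega_L$.

*Step 4: proof of (ii).* For any $\rho_0>0$, Step 3 and Lemma A.1 give $\sup_{z\in B_n}\mathbb E(|e_n(z)|^q\mathbf 1_{\Omega_L})\to0$.

Fix a large $m$. For $n>m$, write $e_n=e_m\prod_{m<k\le n}(1-\theta_k)+e_n'$, where $e'$ follows the same recursion from $e'_m=0$. The product lies in $[0,1]$. Applying (10) to $e'$ gives $\mathbb E|e_n'|^q\le C\sum_{k>m}\rho_ka_k$. Hence

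$$\limsup_nR_n\le C\,\mathbb E\big(H_m^q\mathbf 1_{\Omega_L^c}\big)+C\sum_{k>m}\rho_ka_k,$$

with $C$ independent of $L$ and $m$. The series converges. Let $L\to\infty$ and then $m\to\infty$. ∎

## Appendix

The first lemma is classical; its second part is due to Chung [20].

**Lemma A.1.** *Let $\ell>0$, $0<\kappa_n\to0$ and $\sum\kappa_n=\infty$. Suppose the finite numbers $u_n\ge0$ satisfy $u_n\le(1-\ell\kappa_n)u_{n-1}+\kappa_nb_n$ for large $n$. If $b_n\to0$, then $u_n\to0$. If $\kappa_n=\kappa_0/n$ and $b_n=O(n^{-s})$ with $0<s<\ell\kappa_0$, then $u_n=O(n^{-s})$.*

*Proof.* For $\delta>0$, eventually $b_n\le\ell\delta$. Then $(u_n-\delta)_+\le(1-\ell\kappa_n)(u_{n-1}-\delta)_+$, which forces $(u_n-\delta)_+\to0$.

For the second claim, take $0<\ell'<\ell\kappa_0-s$. For large $n$, the sequence $v_n=n^su_n$ satisfies $v_n\le(1-\ell'/n)v_{n-1}+C/n\le\max\{v_{n-1},C/\ell'\}$, so it is bounded. ∎

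The second lemma is a conditional form of Christensen's argument [15].

**Lemma A.2.** *Assume (H2) and let $O=\{z:d(x,z)<h_1\}$. If $\psi\ge0$ is $\mathcal F_{n-1}\otimes\mathrm{Borel}$-measurable and vanishes for $z\notin O$, then*

$$\mathbb E\,\psi(X_n)\le\frac{c_2}{c_1}\int\mathbb E\,\psi(z)\,P_X(dz).$$

*Proof.* Let $A\in\mathcal F_{n-1}$ and let $U\subset O$ be open. Small balls centred in $U$ lie in $U$, so (H2) gives

$$c_1\mathbf 1_U(y)\le\liminf_{h\to0}\frac{P_X(U\cap\mathcal B(y,h))}{\phi(h)},$$

the limit being taken along $h=1/k$. Put $y=X_n$ and integrate over $A$. By Fatou's lemma, Fubini's theorem and (H2),

$$c_1\,\mathbb P(A\cap\{X_n\in U\})\le\liminf_{h\to0}\int_U\frac{\mathbb P(A\cap\{d(z,X_n)\le h\})}{\phi(h)}\,P_X(dz)\le c_2\,\mathbb P(A)P_X(U).$$

Outer regularity of $P_X$ extends this to all Borel sets $U\subset O$. The claim thus holds for indicators of finite disjoint unions of rectangles $A\times U$. The monotone class theorem extends it to all product-measurable sets, and monotone convergence to all $\psi$. ∎
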